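\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\Hess}{\mathrm{Hess}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\title{The exact complexity of nonconvex optimization\\ on manifolds under pullback regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

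\begin{document}
\maketitle

\begin{abstract}
We study how many queries are needed to find an approximate critical point of a cost function on a Riemannian manifold. Following Boumal, Absil and Cartis, we assume that the initial optimality gap is at most $\Delta$ and that the pullbacks of the cost through a retraction have Lipschitz-type gradients and Hessians, with constants $L_g$ and $L_H$. For a tolerance $\eps_g$ on the gradient and a tolerance $\eps_H<L_g$ (or $\eps_H=\infty$) on the Hessian of the pullback, we show that the worst case over all manifolds, retractions and costs is exactly
\[
\left\lceil \Delta\max\left(\frac{2L_g}{\eps_g^2},\frac{3L_H^2}{2\eps_H^3}\right)\right\rceil-1.
\]
The lower bound applies to randomized algorithms which know the geometry and see derivatives of all orders. It holds on a sphere with its usual retraction, with a dimension and a metric that depend on the parameters. Thus, these assumptions alone allow no method to save a single query over gradient descent in reaching a small gradient.

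We also isolate a constant $\kappa$ of the retraction, equal to one for the exponential map of a complete manifold, which permits the rate $O((\kappa/\eps_g)^{3/2})$ for small $\eps_g$. For $\kappa$ above an absolute constant, the better of this rate and that of gradient descent is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

Let $\M$ be a Riemannian manifold and let $f\colon\M\to\R$ be smooth. Most algorithms for
\begin{equation}\tag{P}\label{eq:P}
\min_{x\in\M} f(x)
\end{equation}
move on $\M$ with a retraction. This is a smooth map which sends each tangent vector $\eta\in\T_x\M$ to a point $\Retr_x(\eta)\in\M$, in such a way that $t\mapsto\Retr_x(t\eta)$ leaves $x$ with velocity $\eta$. The retraction is \emph{second order} if these curves also have zero initial acceleration. The \emph{pullback} of $f$ at $x$ is $\hat f_x=f\circ\Retr_x$. Its gradient at the origin is $\grad f(x)$. For second-order retractions, its Hessian at the origin is $\Hess f(x)$ \citep[\S4.1, \S5.5]{AMS}.

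\citet{BAC} proposed to state regularity assumptions for \eqref{eq:P} directly on the pullbacks. Suppose first-order Taylor expansions of the pullbacks are accurate with a uniform constant $L_g$, and $f(x_0)-\inf f\le\Delta$. They show that gradient descent then reaches $\|\grad f(x)\|\le\eps_g$ within $\lceil 2\Delta L_g/\eps_g^2\rceil$ iterations. Under a similar condition on second-order expansions, with constant $L_H$, their trust-region method also meets a second-order tolerance $\eps_H$ within $O(\max(\eps_g^{-2}\eps_H^{-1},\eps_H^{-3}))$ iterations. The manifold and the retraction affect these bounds only through the stated constants.

The Euclidean case suggests there is much room for improvement. In $\R^n$, the factor $2$ can be lowered to $3\sqrt3/4$ by tuning the step size \citep{AKZ}. A Lipschitz Hessian lowers the exponent from $2$ to $3/2$ through cubic regularization \citep{NP}, and \citet{BAC} end their paper by proposing to study that method on manifolds. Later work did obtain the exponent $3/2$, under additional geometric hypotheses.

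In this paper, we determine what can be achieved without additional hypotheses, and we then quantify what an additional hypothesis buys.

\subsection*{Main results}

In all lower bounds, the algorithm may be randomized, has complete knowledge of the manifold and the retraction, and learns $f$ in a neighborhood of each point it queries. The manifolds we construct depend on the tolerances, and their dimension is exponential in the number of queries. The results therefore concern guarantees which are uniform over geometries, as those above are. They do not describe the limit $\eps_g\to0$ on one fixed manifold.

\paragraph{About the exact complexity} (See Proposition~\ref{prop:upper} and Theorem~\ref{thm:main}.) For $\eps_H<L_g$ or $\eps_H=\infty$, the number displayed in the abstract is both sufficient and necessary. In particular, the gradient descent bound of \citet{BAC} can be lowered by one and by no more, however small $L_H>0$ may be. This holds on a sphere with the retraction $(x+\eta)/|x+\eta|$ and a suitable metric.

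\paragraph{About stronger regularity} (See Theorems~\ref{thm:main} and~\ref{thm:log}.) The first-order count is unchanged if the pullbacks have arbitrarily small derivatives of orders $3,\ldots,p$ on their whole domain. Both counts are unchanged for second-order retractions, provided either that incomplete manifolds are allowed, or that the output is generated by a bounded number of retractions. Some such proviso is needed: on a complete manifold with a second-order retraction, a randomized method which also follows geodesics saves a factor of order $\log(1/\eps_g)$ for first-order points.

\paragraph{About retractions which allow faster rates} (See Theorems~\ref{thm:fast} and~\ref{thm:kappa}.) Suppose any short sequence of retraction steps can be replaced by a single step at most $\kappa$ times as long. For small $\eps_g$, the complexity of reaching a small gradient is then at most of order
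\[
\Delta\min\left(L_g/\eps_g^{2},\ \sqrt{L_H}\,(\kappa/\eps_g)^{3/2}\right).
\]
This is tight once $\kappa$ exceeds an absolute constant. The exponential map of a complete manifold has $\kappa=1$, whatever the curvature.

\subsection*{Related work}

\citet{CGT10,CGT12} give Euclidean examples on which steepest descent and trust regions attain the orders $\eps_g^{-2}$ and $\eps_H^{-3}$. These are the basis for the sharpness claims of \citet{BAC}, and they concern particular algorithms. For arbitrary algorithms in $\R^n$, \citet{CDHS} prove a lower bound of order $\eps_g^{-(p+1)/p}$ when the $p$th derivative is Lipschitz. Under the two assumptions considered here, Euclidean examples cannot give an exponent above $3/2$. Our hard functions disclose one hidden direction per query, a principle we take from that work and from \citet{Nem}. What is new is the use of the metric to make the concealment invisible to the pullbacks. The metrics are preconditioners, in the spirit of \citet{MS}.

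Cubic regularization on manifolds was shown to have the rate $\eps_g^{-3/2}$ by \citet{ZZ} for compact submanifolds, with constants depending on the geometry, and by \citet{ABBC} in two settings. With the exponential map, the latter authors assume a Hessian which is Lipschitz in the sense of parallel transport. With a general retraction, they assume regular pullbacks together with a lower bound on the singular values of $\D\Retr_x(\eta)$ for short steps. \citet{GL} develop Riemannian methods of higher order. Theorem~\ref{thm:main} shows that every guarantee of this kind must involve more than the regularity constants of the pullbacks. We are not aware of an earlier result to this effect.

Geometry is known to obstruct acceleration in geodesically convex optimization \citep{HM,CB}. Those bounds concern first-order oracles and rest on the growth of volume under negative curvature, which plays no role in our proofs.

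\section{The problem class and a descent method}

A problem consists of a smooth Riemannian manifold $\M$, a retraction defined on the whole tangent bundle, a point $x_0$ and a smooth cost $f$. Fix $\Delta,L_g,L_H>0$.

\begin{assumption}[Initial gap]\label{A1}
For all $x\in\M$, $f(x)\ge f(x_0)-\Delta$.
\end{assumption}

\begin{assumption}[First-order regularity]\label{A2}
For all $x\in\M$ and $\eta\in\T_x\M$,
\[
\big|\hat f_x(\eta)-f(x)-\ip{\grad f(x)}{\eta}\big|\le\tfrac{L_g}{2}\|\eta\|^2.
\]
\end{assumption}

\begin{assumption}[Second-order regularity]\label{A3}
For all $x\in\M$ and $\eta\in\T_x\M$,
\[
|\hat f_x(\eta)-m_x(\eta)|\le\tfrac{L_H}{6}\|\eta\|^3,
\]
where $m_x$ is the second-order Taylor polynomial of $\hat f_x$ at the origin.
\end{assumption}

\citet{BAC} need the last two inequalities only at the iterates, and only in certain balls. Imposing them everywhere makes our lower bounds stronger.

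We call $x$ \emph{critical} (for the tolerances $\eps_g,\eps_H>0$) if
\[
\|\grad f(x)\|\le\eps_g\qquad\text{and}\qquad\lambda_{\min}\big(\nabla^2\hat f_x(0)\big)\ge-\eps_H.
\]
By \ref{A2}, the second condition is void if $\eps_H\ge L_g$, so we assume $\eps_H<L_g$ or $\eps_H=\infty$. Set
\begin{equation}\label{eq:N}
d=\min\left(\frac{\eps_g^2}{2L_g},\frac{2\eps_H^3}{3L_H^2}\right),\qquad N=\left\lceil\frac{\Delta}{d}\right\rceil-1.
\end{equation}

An \emph{algorithm} knows everything about the problem except $f$. It adaptively queries points of $\M$, possibly at random, and then returns a point, which need not have been queried. A query at $x$ reveals the germ of $f$ at $x$, hence all its derivatives. Only queries are counted. The algorithms we exhibit use derivatives of order at most two.

The upper bound is classical in substance. Algorithm~\ref{alg:descent} combines the gradient step of \citet{BAC} with a negative curvature step, as in \citep{CR}.

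\begin{algorithm}[h]
\caption{Descent with gradient steps and eigensteps}\label{alg:descent}
\begin{algorithmic}[1]
\For{$k=0,\ldots,N-1$}
\State Query $x_k$, and return it if it is critical.
\If{$\|\grad f(x_k)\|>\eps_g$}
\State $\eta_k=-\grad f(x_k)/L_g$
\Else
\State Let $-\mu$ be the least eigenvalue of $\nabla^2\hat f_{x_k}(0)$, with unit eigenvector $v$.
\State $\eta_k=\pm(2\mu/L_H)v$, with the sign such that $\ip{\grad f(x_k)}{\eta_k}\le0$
\EndIf
\State $x_{k+1}=\Retr_{x_k}(\eta_k)$
\EndFor
\State \Return $x_N$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Under \ref{A1}--\ref{A3}, Algorithm~\ref{alg:descent} returns a critical point after at most $N$ queries.
\end{proposition}

\begin{proof}
By \ref{A2}, a gradient step lowers $f$ by more than $\eps_g^2/(2L_g)$. By \ref{A3}, an eigenstep lowers $f$ by at least $2\mu^3/(3L_H^2)$, where $\mu>\eps_H$. If $x_N$ were returned without being critical, one more such step would exist. The total decrease would then exceed $(N+1)d\ge\Delta$, against \ref{A1}.
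\end{proof}

\section{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:main}
Let $N\ge1$ be given by \eqref{eq:N}. Fix $\alpha\in(0,1)$ and integers $p\ge3$, $K\ge1$. There exist a Riemannian manifold, a retraction, a point $x_0$ and a finite family of smooth costs satisfying \ref{A1}--\ref{A3} with the following property. If $f$ is drawn uniformly from the family, every algorithm making fewer than $N$ queries returns a critical point with probability at most $\alpha$. This holds in each of the following forms.
\begin{enumerate}
\item[(a)] $\M$ is a unit sphere with a suitable metric, and $\Retr_x(\eta)=(x+\eta)/|x+\eta|$, where $|\cdot|$ is the Euclidean norm.
\item[(b)] $\M$ is complete, and each pullback has $L_g$-Lipschitz gradient and $L_H$-Lipschitz Hessian on the whole tangent space. If $\eps_H=\infty$, all its derivatives of orders $3,\ldots,p$ are bounded by $L_H$.
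\item[(c)] The pullbacks are as in (b) and the retraction is second order, but $\M$ is not complete.
\item[(d)] $\M$ is compact and the retraction is second order, but the claim is limited to algorithms whose output can be reached from $x_0$ in at most $K$ retraction steps.
\end{enumerate}
\end{theorem}

The idea is as follows. The cost is essentially a sum of $N$ univariate functions of coordinates which lie along a secret path in a tree. A perturbation of size $\delta$ flattens each term until the preceding coordinate has moved, so the path can only be learned one node at a time. This perturbation has very large Euclidean derivatives. However, wherever it matters, the metric makes the flattened coordinate so costly to move that the pullbacks hardly change. Once a coordinate has moved, the metric releases \emph{all} of its children. Hence the metric reveals nothing about the path.

We describe the construction, prove three lemmas and deduce (a). The other forms use the same lemmas and are treated in Appendix~\ref{app:variants}.

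\subsection{The cost functions and the metric}

\begin{lemma}\label{lem:profile}
There exist $\tau>0$ and a smooth periodic $\phi\colon\R\to\R$ with $\phi(0)=0$, $\phi\ge-\Delta/N$, $\sup|\phi''|<L_g$ and $\sup|\phi'''|<L_H$, such that
\begin{equation}\label{eq:margin}
|\phi'|>\eps_g\ \text{ on }[-9\tau,9\tau]\qquad\text{or}\qquad\phi''<-\eps_H\ \text{ on }[-9\tau,9\tau].
\end{equation}
If $\eps_H=\infty$, one can also have $\sup|\phi^{(i)}|<L_H$ for $3\le i\le p$.
\end{lemma}

\begin{proof}
By continuity, it suffices to obtain \eqref{eq:margin} at the origin. Note that $\Delta/N>d$.

If $d=\eps_g^2/(2L_g)$, pick $L\in(0,L_g)$ and $\gamma>\eps_g$ with $\gamma^2/(2L)\le\Delta/N$, and let
\[
\phi(t)=L\omega^{-2}(1-\cos\omega t)-\gamma\omega^{-1}\sin\omega t.
\]
Then $\phi'(0)=-\gamma$ and $\min\phi=\omega^{-2}(L-\sqrt{L^2+\gamma^2\omega^2})\ge-\gamma^2/(2L)$. Moreover, $\sup|\phi^{(i)}|=\omega^{i-2}\sqrt{L^2+\gamma^2\omega^2}$ for $i\ge1$. Take $\omega>0$ small.

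Otherwise, pick $\mu\in(\eps_H,L_g)$ and $H\in(0,L_H)$ with $2\mu^3/(3H^2)\le\Delta/N$. Extend $-\mu t^2/2+H|t|^3/6$ periodically from $|t|\le2\mu/H$. The result is $C^2$ and has oscillation $2\mu^3/(3H^2)$. Its second derivative is $H$-Lipschitz, bounded by $\mu$, and equal to $-\mu$ at the origin. Convolve with a narrow smooth probability density and subtract the value at the origin.
\end{proof}

Fix a smooth $\beta\colon\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. The construction has two parameters: a small $\delta\in(0,\min(1,\tau))$, and a large integer $m$ chosen afterwards. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on $\phi,\tau,N,p,K$. \emph{They never depend on $\delta$, on $m$, or on the point considered.}

Let $V$ be the set of nodes of the complete $m$-ary tree of depth $N$, and let $\bar v$ be the parent of $v$. With $R=\delta^{-5}$, define
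\[
S=\{u\in\R^V:|u|=R\},\qquad P(q)=Rq/|q|,\qquad Z=\Big\{z\in\R^V:z\ge0,\ \sum_vz_v\le R^2\Big\}.
\]
Write $\Proj_u$ for the Euclidean orthogonal projector onto $\T_uS$, and $e_v$ for the coordinate vectors. On $\{|q|\ge R\}$, we have $\|\D P\|\le1$ and $\|\D^iP\|=O(1/R)$ for $2\le i\le p+1$. In particular, $|P(u+s)-u|\le|s|$ for $s\in\T_uS$.

For $v$ of depth at least two, $y\in\R^V$ and $(u,z)\in S\times Z$, set
\begin{align*}
a_v(y)&=1-(1-\delta)\,\beta\Big(\frac{y_v}{4\tau}\Big)\beta\Big(\frac{y_{\bar v}}{4\tau}\Big),\\
h_v(u,z)&=\beta\Big(\frac{u_v}{\tau}\Big)\beta\Big(\frac{u_{\bar v}}{\tau}\Big)\beta\Big(\frac{z_v}{\tau^2}\Big)\beta\Big(\frac{z_{\bar v}}{\tau^2}\Big).
\end{align*}
For the root and its children, set $a_v=1$ and $h_v=0$. With $A(y)=\mathrm{diag}(a_v(y))$, give $\T_uS$ the norm
\begin{equation}\label{eq:metric}
\|s\|_{u,y}=\min\{|\xi|:\Proj_uA(y)\xi=s\}.
\end{equation}
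This is the norm of the inner product whose matrix is the inverse of $\Proj_uA(y)^2\Proj_u$ on $\T_uS$. The inner product is smooth in $(u,y)$, and $|s|\le\|s\|_{u,y}\le|s|/\delta$.

Let $b=(b_1,\ldots,b_N)$ be a path from a child of the root to a leaf. Define
\begin{equation}\label{eq:cost}
F_b(u)=\sum_{v\in b}\phi(u_v),\qquad f_b(u,z)=\sum_{v\in b}\phi(u_v)\big[1-\beta(u_v/\delta)\,h_v(u,z)\big].
\end{equation}

In every form of the theorem, $\M$ is an open subset of the product of $S$ with another manifold. A point $x$ has a component $u\in S$, and it determines $y\in\R^V$ and $z\in Z$ smoothly and independently of $b$. A tangent vector $\eta$ has a component $s\in\T_uS$, which is measured by \eqref{eq:metric} and is orthogonal to the other components. For form (a), simply $\M=S$, $y=u$ and $z=0$.

At $x_0$, we take $u=y=Re_{\mathrm{root}}$. Then $f_b(x_0)=0$. The brackets in \eqref{eq:cost} lie in $[0,1]$, so $f_b\ge-\Delta$ and \ref{A1} holds.

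\subsection{Regularity of the pullbacks}

Let $u',z'$ denote the values of $u,z$ at $\Retr_x(\eta)$, seen as functions of $\eta$.

\begin{definition}\label{def:adapted}
A retraction is \emph{adapted with radius} $r\in(0,\infty]$ if $u'=P(u+s)$ and if, for every $x$ and every node $v$, one of the following holds on the ball $\|\eta\|<r$:
\begin{enumerate}
\item[(i)] $h_v(u',z')$ vanishes identically;
\item[(ii)] $a_v(y)=\delta$, $|u_v|\le3\tau$, and the derivatives of $h_v(u',z')$ up to order $p$ are $O(1)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
Suppose the retraction is adapted, with a radius $r$ independent of $\delta$ and $m$. For all $\delta$ below a threshold independent of $m$, each $f_b$ has these properties.
\begin{enumerate}
\item \ref{A2} and \ref{A3} hold with constants $\sup|\phi''|+C\delta$ and $\sup|\phi'''|+C\delta$. If $r=\infty$, then $\|\nabla^i\hat f_x\|\le\sup|\phi^{(i)}|+C\delta$ everywhere, for $2\le i\le p$.
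\item If $|y-u|<\tau$ and $|u_v|\le9\tau$ for some $v\in b$, then $x$ is not critical.
\end{enumerate}
The same holds for any retraction $\Retr_x\circ\Theta_x$ such that $\Theta_x-\mathrm{id}$ and its derivatives up to order $p$ are $O(\delta)$ on $\T_x\M$.
\end{lemma}

\begin{proof}
Let $\hat F(\eta)=F_b(u')$. Since $|s|\le\|\eta\|$, the map $\eta\mapsto u'$ has first derivative of norm at most one and higher derivatives $O(1/R)$. For a unit vector $\dot\eta$, put $w=\D u'[\dot\eta]$. The chain rule gives
\[
\D^i\hat F[\dot\eta,\ldots,\dot\eta]=\sum_{v\in b}\phi^{(i)}(u'_v)\,w_v^i+O(1/R).
\]
As $\sum_v|w_v|^i\le1$ for $i\ge2$, it follows that
\begin{equation}\label{eq:Fhat}
\|\nabla\hat F\|=O(1),\qquad\|\nabla^i\hat F\|\le\sup|\phi^{(i)}|+O(\delta)\quad(2\le i\le p+1).
\end{equation}

We claim that $E=\hat f_x-\hat F$ satisfies
\begin{equation}\label{eq:E}
E=O(\delta)\ \text{ everywhere},\qquad\|\nabla^iE\|=O(\delta)\ \text{ for }\|\eta\|<r/2,\ 1\le i\le p.
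\end{equation}
Indeed, $E=-\sum_{v\in b}g(u_v'/\delta)\,h_v(u',z')$ with $g(t)=\phi(\delta t)\beta(t)$. The function $g$ is supported in $[-2,2]$. Because $\phi(0)=0$, it is $O(\delta)$ together with its derivatives. This gives the first bound.

On the ball of radius $r$, only nodes of type (ii) contribute. For such a node, write $s=\Proj_uA(y)\xi$ with $|\xi|\le\|\eta\|$. Then
\[
|s_v|=\big|\delta\xi_v-u_v\,u^\top A(y)\xi/R^2\big|\le(\delta+3\tau/R)\|\eta\|.
\]
We have $u'_v=\nu\,(u_v+s_v)$ with $\nu=(1+|s|^2/R^2)^{-1/2}$, so that
\[
\D u_v'=\nu\,\D s_v+u'_v\,\D\log\nu,\qquad\|\D\log\nu\|\le1/R.
\]
Thus $\D u'_v=O(\delta)$ wherever $|u'_v|\le2\delta$. The higher derivatives of $u'_v$ are $O(1/R)$. Hence $u'_v/\delta$ has derivatives $O(1)$ on the support of $g(u'_v/\delta)$. The chain and product rules give \eqref{eq:E}, even on the ball of radius $r$.

For the retraction $\Retr_x\circ\Theta_x$, the function $E$ is replaced by $E\circ\Theta_x+(\hat F\circ\Theta_x-\hat F)$. This also satisfies \eqref{eq:E}, by what precedes and \eqref{eq:Fhat}. The rest of the proof uses only \eqref{eq:Fhat} and \eqref{eq:E}.

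The Taylor remainders of $E$ at the origin, of orders one and two, are $O(\delta\|\eta\|^2)$ and $O(\delta\|\eta\|^3)$. For $\|\eta\|<r/2$ this is Taylor's theorem. For larger $\eta$, it holds because $E$, $\nabla E(0)$ and $\nabla^2E(0)$ are $O(\delta)$. With \eqref{eq:Fhat}, this proves the first property.

For the second, let $v$ be the first node of $b$ with $|u_v|\le9\tau$. Either $v=b_1$, or $|u_{\bar v}|>9\tau$ and so $|y_{\bar v}|>8\tau$. In both cases $a_v(y)=1$. Let $\eta$ have the single nonzero component $s=\Proj_ue_v$. Then $\|\eta\|\le1$ and $|s-e_v|\le9\tau/R$. At $t=0$, the first two derivatives of $\hat f_x(t\eta)$ are therefore $\phi'(u_v)+O(\delta)$ and $\phi''(u_v)+O(\delta)$. Conclude with \eqref{eq:margin}, which holds with a uniform margin by compactness.
\end{proof}

\subsection{Information revealed by a query}

\begin{lemma}\label{lem:hide}
Let $b$ be uniformly random, and let an algorithm make fewer than $N$ queries to $f_b$. With probability at least $1-2NR^2/(\delta^2m)$, its output satisfies $|u_{b_N}|<\delta$.
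\end{lemma}

\begin{proof}
Say that $x$ \emph{marks} $v$ if $u_v^2+z_v\ge\delta^2$. A point marks at most $2R^2/\delta^2$ nodes. If $v$ has depth at least two and $x$ marks neither $v$ nor $\bar v$, then the term of $v$ in $f_b$ vanishes near $x$. Let $f_b^k$ be the sum of the first $k$ terms of $f_b$. We see that $f_b=f_b^k$ near every point which marks none of $b_k,\ldots,b_N$.

Condition on the random seed of the algorithm, and assume it makes exactly $N-1$ queries. Consider a modified run in which the $k$th query is answered using $f_b^k$. (If the answers are inconsistent, let the algorithm continue in any fixed way.) Call the queries $x_1,\ldots,x_{N-1}$ and the output $x_N$. Then $x_k$ depends only on $b_1,\ldots,b_{k-1}$. Given these nodes, any fixed node is among $b_k,\ldots,b_N$ with probability at most $1/m$. So $x_k$ marks one of $b_k,\ldots,b_N$ with probability at most $2R^2/(\delta^2m)$.

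If this happens for no $k\le N$, then by induction the modified run is the true run, and $x_N$ does not mark $b_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\M=S$, $y=u$, $z=0$ and $\Retr_u(s)=P(u+s)$. We check that this is adapted with radius $\tau$. Nodes of depth at most one are of type (i). For any other node, suppose first that $|u_v|$ or $|u_{\bar v}|$ exceeds $3\tau$. The same coordinate of $u'$ then exceeds $2\tau$ in absolute value throughout the ball, and (i) holds. Otherwise $a_v(u)=\delta$, and (ii) holds because $u'$ has bounded derivatives.

Choose $\delta$ so small that Lemma~\ref{lem:regular} applies and gives constants below $L_g$ and $L_H$. Then choose $m\ge2NR^2/(\alpha\delta^2)$. By Lemmas~\ref{lem:regular} and~\ref{lem:hide}, the output is critical with probability at most $\alpha$. Finally, transport the whole problem to the unit sphere by $u\mapsto u/R$.
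\end{proof}

\section{Retractions which allow faster rates}

In this section, $\eps_H=\infty$ and we write $\eps=\eps_g$.

\subsection{An assumption about shortcuts}

In the example above, two short steps can reach a point which a single step reaches only if it is very long. The next assumption limits this effect. It does not involve $f$.

\begin{assumption}[Shortcuts]\label{A4}
There are $\kappa\ge1$ and $\varrho\in(0,\infty]$ with the following property. If $x'$ is reached from $x$ by finitely many retraction steps whose norms sum to $\ell\le\varrho$, then $x'=\Retr_x(\eta)$ for some $\eta$ with $\|\eta\|\le\kappa\ell$.
\end{assumption}

Under \ref{A4}, a quadratic model which promises little decrease confines gradient descent, which must then find a small gradient quickly. This is akin to the trapping of gradient flows by \citet{BM}, with the model serving as the trap.

\begin{algorithm}[h]
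\caption{Trust-region steps followed by gradient steps}\label{alg:two}
\begin{algorithmic}[1]
\State $\ell=\sqrt{\eps/(2\kappa^3L_H)}$, \ $x\gets x_0$
\While{a minimizer $\eta$ of $m_x$ on $\{\|\eta\|\le\kappa\ell\}$ has $m_x(\eta)\le f(x)-\eps\ell/6$}
\State $x\gets\Retr_x(\eta)$
\EndWhile
\While{$g=\grad f(x)$ has $\|g\|>\eps$}
\State $x\gets\Retr_x\big(-\eps g/(L_g\|g\|)\big)$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Assume \ref{A1}--\ref{A4} and $\eps\le\min(\Delta L_H/L_g,\,2L_H\varrho^2)$. Then one of Algorithms~\ref{alg:descent} and~\ref{alg:two}, selected from the parameters alone, returns a critical point after at most
\[
\Delta\min\left(\frac{2L_g}{\eps^2},\ 18\sqrt{L_H}\Big(\frac{\kappa}{\eps}\Big)^{3/2}\right)
\]
queries.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:descent} attains the first bound. If $\ell<\eps/L_g$, that bound is the smaller one. So assume $\ell\ge\eps/L_g$, and note that $\ell\le\varrho$.

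By \ref{A3}, $|\hat f_x-m_x|\le\eps\ell/12$ on the ball of radius $\kappa\ell$. Each pass of the first loop thus lowers $f$ by at least $\eps\ell/12$, and there are at most $12\Delta/(\eps\ell)$ passes. At the point $x$ where this loop ends,
\begin{equation}\label{eq:trap}
\hat f_x(\eta)>f(x)-\eps\ell/4\qquad\text{whenever }\|\eta\|\le\kappa\ell.
\end{equation}

Let $k=\lfloor L_g\ell/\eps\rfloor\ge L_g\ell/(2\eps)$. Suppose the second loop makes $k$ steps. By \ref{A2}, they lower $f$ by more than $k\eps^2/(2L_g)\ge\eps\ell/4$. Their norms sum to at most $\ell$, so \ref{A4} contradicts \eqref{eq:trap}. Hence the number of queries is at most $12\Delta/(\eps\ell)+L_g\ell/\eps$. The condition on $\eps$ gives $L_g\ell^2\le\Delta/2$, and $12.5\sqrt2<18$.
\end{proof}

The dependence on every parameter is sharp. The proof is in Appendix~\ref{app:kappa}.

\begin{theorem}\label{thm:kappa}
There are absolute constants $c,\kappa_0>0$ for which the following holds. Let $\Delta,L_g,L_H,\eps>0$, $\kappa\ge\kappa_0$, $\varrho\in(0,\infty)$ and $\alpha\in(0,1)$. There exist a compact Riemannian manifold, a retraction (not necessarily second order), a point $x_0$ and a finite family of costs satisfying \ref{A1}--\ref{A4}, such that every algorithm making fewer than
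\[
\left\lfloor c\,\Delta\min\left(\frac{L_g}{\eps^2},\ \sqrt{L_H}\Big(\frac{\kappa}{\eps}\Big)^{3/2}\right)\right\rfloor
\]
queries to a uniformly drawn cost returns a critical point with probability at most $\alpha$.
\end{theorem}

\subsection{Second-order retractions on complete manifolds}

Forms (c) and (d) of Theorem~\ref{thm:main} each carry a restriction. The next result shows that the exact bound becomes false if both are removed. The proof is in Appendix~\ref{app:log}.

\begin{theorem}\label{thm:log}
Assume \ref{A1}--\ref{A3}, with $\M$ complete and $\Retr$ second order. For $\eps$ below a threshold depending only on $\Delta,L_g,L_H$, a randomized algorithm using both $\Retr$ and $\Exp$ finds a critical point with an expected number of queries at most
\[
\frac{C_0\,\Delta L_g}{\eps^2\log\big(L_g^2/(L_H\eps)\big)},
\]
where $C_0$ is an absolute constant.
\end{theorem}

\section{Example: the exponential map}

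Let $\M$ be complete and $\Retr=\Exp$. Steps whose norms sum to $\ell$ end within distance $\ell$ of their starting point. By the Hopf--Rinow theorem, \ref{A4} holds with $\kappa=1$ and $\varrho=\infty$. For $\eps\le\Delta L_H/L_g$, Theorem~\ref{thm:fast} then gives a critical point in $18\Delta\sqrt{L_H}\,\eps^{-3/2}$ queries under \ref{A1}--\ref{A3}.

\citet{ABBC} obtain this order with $L_H$ replaced by the Lipschitz constant of $\Hess f$ under parallel transport, and they do not need \ref{A2}. Their constant controls the full tensor of third derivatives, whereas \ref{A3} only controls third derivatives along geodesics. The same distinction arises for self-concordance \citep{HNW}.

The two constants can be arbitrarily far apart. For $c>0$, give the plane the smooth complete metric written in polar coordinates as
\[
\mathrm{d}r^2+\varphi(r)^2\,\mathrm{d}\theta^2,\qquad\varphi(r)=r/\sqrt{1+c^2r^2},
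\]
and let $f=r^2/2$. The radial and angular eigenvalues of $\Hess f$ are $1$ and $r\varphi'/\varphi=1/(1+c^2r^2)$. The smaller one falls from $1$ to $1/2$ over a distance $1/c$, so the Lipschitz constant of $\Hess f$ is at least $c/2$. Yet along a unit-speed geodesic $\gamma$, the quantity $J=\varphi^2\dot\theta$ is conserved, and
\[
(f\circ\gamma)''=1-\frac{J^2}{\varphi^2}+\frac{J^2}{\varphi^2(1+c^2r^2)}=1-c^2J^2
\]
is constant. Thus \ref{A2} holds with $L_g=1$ and \ref{A3} holds with every $L_H>0$, for all $c$.

\section{Conclusions and perspectives}

We determined the exact number of queries needed to reach approximate first- and second-order critical points, in the worst case over all problems with regular pullbacks. In this class, gradient descent with step size $1/L_g$ is an optimal way to reach a small gradient, and higher derivatives do not help. Faster uniform rates require information about the geometry. The shortcut constant $\kappa$ is one such piece of information, and we found its effect up to constant factors for $\kappa\ge\kappa_0$ and small $\eps$.

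One case remains unresolved: complete manifolds with second-order retractions, for algorithms allowed to return any point. There the complexity is at least of order $\eps^{-3/2}$, as in $\R^n$, and at most of order $\eps^{-2}/\log(1/\eps)$. We do not know the exponent. It would also be interesting to know how large the dimension must be for Theorem~\ref{thm:main} to hold.

\appendix

\section{Proof of Theorem~\ref{thm:main}, forms (b)--(d)}\label{app:variants}

In each case, we construct a retraction covered by Lemma~\ref{lem:regular} and check that $|y-u|<\tau$ at all admissible outputs. The choice of $\delta$ and $m$ and the conclusion are then as for (a). Nodes of depth at most one are always of type (i), so we only discuss the others.

\paragraph{Form (b).}
A long step may bring a large coordinate back to zero, where the flattening resumes. We use $z$ to remember that the coordinate was large.

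Let $\M=S\times\R^V$, with points $(u,k)$, tangent vectors $\eta=(s,\zeta)$, $y=u$ and $\|\eta\|^2=\|s\|_{u,u}^2+|\zeta|^2$. This manifold is complete. The formula
\[
z_v(k)=R^2e^{k_v}\Big/\Big(1+\sum_{v'}e^{k_{v'}}\Big)
\]
defines a diffeomorphism from $\R^V$ to the interior of $Z$. With $\chi=\beta(2\|\eta\|/\tau)$, define the retraction by
\begin{equation}\label{eq:memory}
u'=P(u+s),\qquad z_v'=\frac{1+\chi}{2}\,z_v(k+\zeta)+\frac{1-\chi}{2}\,u_v^2.
\end{equation}
By convexity, $z'$ is interior to $Z$, so it determines $k'$ smoothly. For small $\eta$ we have $k'=k+\zeta$, so this is a retraction. We show it is adapted with $r=\infty$.

Suppose $|u_j|>3\tau$ for some $j\in\{v,\bar v\}$. If $\|\eta\|\le\tau$, then $|u'_j|>2\tau$. If $\|\eta\|\ge\tau$, then $\chi=0$ and $z'_j>2\tau^2$. So (i) holds.

Otherwise, $a_v(y)=\delta$, and it remains to bound the derivatives of $\beta(z'_j/\tau^2)$ for $j\in\{v,\bar v\}$. They vanish unless $z'_j\le2\tau^2$, in which case $z_j(k+\zeta)\le4\tau^2$. The derivatives of $\log(1+\sum_{v'} e^{k_{v'}})$ along a unit vector are cumulants of a random variable with values in $[-1,1]$, hence are $O(1)$. Consequently the derivatives of $z_j$ are $O(z_j)$. Since also $u_j^2\le9\tau^2$, the derivatives of $z_j'$ are $O(1)$ on the relevant set, and (ii) holds.

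\paragraph{Form (c).}
We now let the metric depend on a separate copy $y$ of $u$, which is very costly to move. Let
\[
\M=\{(u,k,y)\in S\times\R^V\times\R^V:|y-u|<\tau\},\qquad\|(s,\zeta,\sigma)\|^2=\|s\|_{u,y}^2+|\zeta|^2+R^2|\sigma|^2.
\]
Define $u',z'$ by \eqref{eq:memory}, and let
\[
y'=u'+\beta(\|\eta\|/\theta)\,(y+\sigma-u'),\qquad\theta=\frac{\tau^2-|y-u|^2}{10\tau}\le\frac{\tau-|y-u|}{5}.
\]
If $\|\eta\|\ge2\theta$, then $y'=u'$. Otherwise, $|y'-u'|\le|y-u|+4\theta<\tau$. So this is a retraction on $\M$, and near $\eta=0$ it equals
\begin{equation}\label{eq:chart}
(s,\zeta,\sigma)\mapsto(P(u+s),\,k+\zeta,\,y+\sigma).
\end{equation}
It is adapted with $r=\infty$ by the argument for (b), since $|u_j|\le3\tau$ implies $|y_j|<4\tau$. The derivatives of $y'$ play no role, as $f_b$ does not depend on $y$.

It remains to make the retraction second order. Use \eqref{eq:chart} as a chart around $x$, with coordinates $(s,\zeta,R\sigma)$. The metric is block diagonal, and its last two blocks are the identity. Its first block is the inverse of $JA(y+\sigma)^2J^\top$, where $J$ is the differential of $q\mapsto R^2q/(u^\top q)-u$ at $q=P(u+s)$. At the origin, $J=\Proj_u$, and both $J$ and $A$ have derivatives $O(1/R)$ in these coordinates. There, the metric thus lies between $I$ and $\delta^{-2}I$, and its derivative is $O(\delta^{-4}/R)=O(\delta)$.

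Retraction curves are initially straight lines in this chart. Their acceleration at $t=0$ is therefore the Christoffel term $\Gamma_x(\eta,\eta)$, which is smooth in $x$. By the bounds just given, $\|\Gamma_x(\eta,\eta)\|=O(\delta\|\eta\|^2)$. Set
\begin{equation}\label{eq:Theta}
\Theta_x(\eta)=\eta-\tfrac12\beta(\|\eta\|)\,\Gamma_x(\eta,\eta).
\end{equation}
Then $\Retr_x\circ\Theta_x$ has zero acceleration, and Lemma~\ref{lem:regular} applies to it.

\paragraph{Form (d).}
Let $\M=S\times S$, with points $(u,y)$, $z_v=y_v^2$ and $\|(s,\sigma)\|^2=\|s\|_{u,y}^2+R^2|\sigma|^2$. With $r=3^{-K}\tau/2$ and $\chi=\beta(\|\eta\|/r)$, set
\[
u'=P(u+s),\qquad y'=P\big(y+\chi\sigma+(1-\chi)\Proj_ys\big).
\]
On the ball of radius $r$, we have $y'=P(y+\sigma)$. If one of $|u_v|,|u_{\bar v}|,|y_v|,|y_{\bar v}|$ exceeds $3\tau$, it stays above $2\tau$ on that ball, and (i) holds. Otherwise (ii) holds. So the retraction is adapted with radius $r$.

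In the chart $\sigma\mapsto P(y+\sigma)$, the round metric has zero derivative at the origin. Hence the estimate of $\Gamma_x$ from (c) is unchanged, and \eqref{eq:Theta} again gives a second-order retraction. Each of its steps is a step of the uncorrected retraction, so it suffices to follow $|y-u|$ under the latter.

If $\chi\ne0$, both $u$ and $y$ move by at most $2r$. If $\chi=0$, use $|P(q)-P(\tilde q)|\le2R|q-\tilde q|/|q|$ and $|s-\Proj_ys|=|(y-u)^\top s|/R$ to get
\[
|y'-u'|\le2|y-u|\,\frac{R+|s|}{\sqrt{R^2+|s|^2}}\le3|y-u|.
\]
In both cases, $|y'-u'|\le3|y-u|+4r$. Since $y=u$ at $x_0$, after at most $K$ steps we have $|y-u|<2r\cdot3^K=\tau$. \qed

\section{Proof of Theorem~\ref{thm:kappa} about shortcuts}\label{app:kappa}

Here $C_0$ denotes absolute constants. For all $N\ge1$, $\mu\ge2$ and finite $\varrho$, we build a family which requires $N$ queries and has parameters
\begin{equation}\label{eq:normalized}
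\eps=1,\qquad\Delta=2N,\qquad L_g=C_0,\qquad L_H=C_0/\mu^3,\qquad\kappa=C_0\mu.
\end{equation}
This suffices. Indeed, multiply lengths by $t$ and costs by $\eps t$. The tolerance becomes $\eps$ and the gap $2N\eps t$. The regularity constants become $C_0\eps/t$ and $C_0\eps/(\mu^3t^2)$, and $\kappa$ is unchanged. Take
\[
\mu=\kappa/C_0,\qquad t=\max\Big(C_0\eps/L_g,\sqrt{C_0\eps/(\mu^3L_H)}\Big),\qquad N=\lfloor\Delta/(2\eps t)\rfloor.
\]

\paragraph{Construction.}
Let $\tau=1/10$ and $\phi(t)=\beta(t/\mu^3)(t^2/2-2t)$. Then $\phi\ge-2$, $|\phi''|\le C_0$ and $|\phi'''|\le C_0/\mu^3$, and $|\phi'|>1$ on $[-9\tau,9\tau]$. Lemmas~\ref{lem:regular} and~\ref{lem:hide} use only $\phi(0)=0$, \eqref{eq:margin} and boundedness of the derivatives of $\phi$. So form (a) with this $\phi$ has the first four parameters in \eqref{eq:normalized}. Throughout, $\delta$ is small in terms of $N,\mu,\varrho$.

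Let $\M=S\times\mathbb{T}$, where $S$ has the metric of form (a) and $\mathbb{T}$ is a flat torus, a quotient of $\R^V\times\R^V$ with diameter at most $\delta^2$. The costs do not depend on the second factor, so $N$ queries are still required. Let $\psi(t)=t^2/(1+t^2)$ and $a_v=a_v(u)$. For a tangent vector $\eta=(s,\zeta,\sigma)$, put
\[
w_v=\beta(\mu a_v)\,\big[\psi(\zeta_v/\mu)+\psi(\zeta_{\bar v}/\mu)\big]\,\sigma_v/\mu,
\]
with $w_v=0$ at depth at most one. The retraction sends $u$ to $P(u+s+\Proj_uw)$ and translates by $(\zeta,\sigma)$ on $\mathbb{T}$. It is a retraction because $w$ vanishes to third order at $\eta=0$.

\paragraph{Regularity.}
Let $\rho=\|\eta\|/\mu$ and $\omega=\min(\rho^2,\rho^3)$. Since $\psi(t)\le\min(1,|t|,t^2)$ and $v\mapsto\bar v$ is injective on $b$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:w}
\sum_{v\in b}|w_v|\le2\omega,\qquad|w|\le2\min(\rho,\omega),\qquad\rho|w|\le2\omega.
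\end{equation}
Let $q(t)=P(u+s+t\,\Proj_uw)$. We claim that
\begin{equation}\label{eq:compare}
|f_b(q(1))-f_b(q(0))|\le C_0\,\omega.
\end{equation}
As $f_b(q(0))$ is the pullback of form (a), this gives \ref{A2} and \ref{A3} with the constants \eqref{eq:normalized}.

For $\|\eta\|>\sqrt R$, the claim holds because $|f_b|\le N\sup|\phi|$. Assume $\|\eta\|\le\sqrt R$. By \eqref{eq:cost}, the Euclidean partial derivatives satisfy $|\partial_vf_b(q)|\le C_0(1+|q_v|)$, and they vanish unless $v\in b$ and $|q_v|\le2\mu^3$. Also, $\dot q$ is $\Proj_q\Proj_uw$ times a factor in $(0,1]$, so
\[
|\dot q_v|\le|w_v|+(|u_v|+|q_v|)\,|w|/R.
\]
Since $|q-u|\le2\sqrt R$, the second summand contributes $O(|w|/\sqrt R)$ to the derivative of $f_b(q(t))$. This is at most $\omega$ for small $\delta$.

For the first summand, $w_v\ne0$ forces $a_v<2/\mu\le1$, hence $|u_v|<8\tau<1$. Write $s=\Proj_uA(u)\xi$ with $|\xi|\le\|\eta\|$. For such $v$ we get $|q_v|\le3+2|\xi_v|/\mu+|w_v|$. By \eqref{eq:w},
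\[
\sum_{v\in b}(1+|q_v|)|w_v|\le4\sum_{v\in b}|w_v|+4\rho|w|\le16\,\omega.
\]
Integrating over $t\in[0,1]$ proves \eqref{eq:compare}.

\paragraph{Shortcuts.}
Consider steps $\eta^i=(s^i,\zeta^i,\sigma^i)$ whose norms sum to $\ell\le\varrho$. Let $u^0=u,u^1,\ldots$ be the points visited on $S$, and let $w^i$ be the associated vectors. Write $s^i=\Proj_{u^i}A(u^i)\xi^i$ with $|\xi^i|\le\|\eta^i\|$, and set
\[
X^i=A(u^i)\xi^i+w^i,\qquad X=\sum_iX^i.
\]
Then $|X^i|\le2\|\eta^i\|$, and $u^{i+1}-u^i$ differs from $\Proj_uX^i$ by at most $C_0\ell\|\eta^i\|/R$. The final point on $S$ is therefore $P(u+\Proj_uX+\tilde s)$ for some $\tilde s\in\T_uS$ with $|\tilde s|\le C_0\ell^2/R$. For small $\delta$, this gives $\|\tilde s\|_{u,u}\le\ell$.

Define
\[
\ell_v=\sum_i\big(|\xi^i_v|+|\zeta^i_v|+|\sigma^i_v|+|u_v^{i+1}-u_v^i|\big),\qquad\psi_v=\psi(\ell_v)+\psi(\ell_{\bar v}),
\]
with $\psi_v=0$ at depth at most one. By the triangle inequality, $(\sum_v\ell_v^2)^{1/2}\le5\ell$.

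Each weight $a_v(\cdot)$ is a function of two variables, with values in $[0,1]$ and second derivatives bounded by $C_0$. For such a function, $a(y+h)\le a(y+h)+a(y-h)\le2a(y)+C_0|h|^2$. Together with $a\le1$, this yields $a_v(u^i)\le2a_v+C_0\psi_v$. Since also $|w_v^i|\le\psi_v|\sigma^i_v|$, we obtain
\[
|X_v|\le C_0(a_v+\psi_v)\,\ell_v.
\]

We now build the single step. Put $\zeta_v=\mu\ell_v$ for all $v$. If $a_v\ge\min(1/\mu,\psi_v)$, put $\xi_v=X_v/a_v$ and $\sigma_v=0$. Otherwise $\beta(\mu a_v)=1$, and we put $\xi_v=0$ and $\sigma_v=\mu X_v/\psi_v$. Then $A(u)\xi+w=X$, and $\xi,\zeta,\sigma$ have norms at most $C_0\mu\ell$. With $s=\Proj_uA(u)\xi+\tilde s$, the step reaches the correct point of $S$.

To reach the correct point of $\mathbb{T}$ as well, we alter $(\zeta,\sigma)$ and cancel the resulting change of $\Proj_uw$ by altering $s$. There are two cases.

If $\ell\ge\delta$, alter $(\zeta,\sigma)$ by at most $\delta^2$. Then $w$ changes by at most $C_0(1+\ell)\delta^2$, so the correction to $s$ has Riemannian norm at most $C_0(1+\ell)\delta\le2C_0\ell$.

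If $\ell<\delta$, then $\psi_v\le50\delta^2\le a_v$ for all $v$, so $w=0$ above. Replace $(\zeta,\sigma)$ by $\sum_i(\zeta^i,\sigma^i)$. Now $|w|\le2\ell^3$, and the correction to $s$ has Riemannian norm at most $2\ell^3/\delta\le\ell$.

In both cases, the step has norm at most $C_0\mu\ell$. \qed

\section{Proof of Theorem~\ref{thm:log} about complete manifolds}\label{app:log}

Rescale lengths and costs so that $\eps=L_g=1$. In terms of the original parameters, the gap becomes $\bar\Delta=\Delta L_g/\eps^2$ and the constant in \ref{A3} becomes $\lambda=L_H\eps/L_g^2$. Because the retraction is second order, \ref{A2} gives $\|\Hess f\|\le1$. By \ref{A3}, one retraction step from any point $y$, which we call a \emph{cubic step}, lowers $f$ by at least
\[
G(y)=f(y)-\min_\eta\big(m_y(\eta)+\tfrac\lambda6\|\eta\|^3\big).
\]
Let $T=\lfloor\lambda^{-1/3}\rfloor$, which we may assume large, and let $\gamma=(\ln T)/100$.

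\paragraph{The algorithm.}
It runs in epochs. An epoch starts at the current point, renamed $x_1$, and does the following for $t=1,\ldots,T$.
\begin{enumerate}
\item Query $x_t$ and let $g_t=\grad f(x_t)$. If $\|g_t\|\le1$, return $x_t$.
\item Query $y_t=\Exp_{x_t}(-\theta g_t/2)$, with a fresh $\theta$ uniform in $[0,1]$. If $G(y_t)\ge\gamma t$, take the cubic step from $y_t$ and end the epoch.
\item Otherwise, move to $x_{t+1}=\Exp_{x_t}(-g_t/2)$.
\end{enumerate}
The epoch \emph{fails} if it reaches $x_{T+1}$. The cost decreases along each of these geodesic segments.

Suppose an epoch lasts $n$ iterations and lowers $f$ by $W$. Let $Y=W-\gamma n/2$, increased by $\gamma T/2$ if the epoch returns a point. Then $Y\ge0$ upon return, $Y\ge\gamma/2$ upon a cubic step, and $Y\ge-\gamma T/2$ upon failure. We show below that $\mathbb{E}Y\ge0$ for every starting point.

Granting this, sum over any fixed number of epochs and let that number grow. The total decrease is at most $\bar\Delta$, so the expected total number of iterations is at most $2\bar\Delta/\gamma+T$. Each iteration makes at most two queries, and $T$ is negligible for small $\eps$. The theorem follows.

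\paragraph{Analysis of an epoch.}
Given $x_1$, the sequence $x_t$ defined by the third rule is deterministic. If $\|g_t\|\le1$ for some $t\le T$, the epoch cannot fail and we are done. Assume otherwise. Define
\[
p_t=\mathbb{P}\big(G(y_t)\ge\gamma t\big),\qquad q_t=\mathbb{P}\big(\lambda_{\min}(\Hess f(y_t))<-1/T\big).
\]
The probability of failure is $\pi=\prod_{t\le T}(1-p_t)$. In the event defining $q_t$, we have $G(y_t)\ge\frac23T^{-3}\lambda^{-2}\ge\gamma T$, so the epoch ends with $Y\ge\gamma T/2$. It ends in this way with probability at least $\pi\sum_tq_t$. Hence $\mathbb{E}Y\ge0$ if $\sum_tq_t\ge1$. From now on, assume $\sum_tq_t<1$.

Let $v$ be the parallel transport of $g_t/\|g_t\|$ to $y_t$, and let $H=\Hess f(y_t)$. Integrating the Hessian along the segment and applying Jensen's inequality gives
\[
\|g_{t+1}\|^2\le\|g_t\|^2\;\mathbb{E}\|v-\tfrac12Hv\|^2.
\]
The quantity under the expectation is always at most $9/4$. If $H\succeq-I/T$, then $H^2\preceq H+2I/T$, so that
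\begin{equation}\label{eq:contract}
\|v-\tfrac12Hv\|^2\le1-\tfrac34\ip{v}{Hv}+\tfrac1{2T}\le1+\tfrac2T.
\end{equation}

Suppose moreover that $G(y_t)<\gamma t$. Test the definition of $G$ with $\eta=-(4\gamma t/\|g_t\|)v$, and use $\ip{\grad f(y_t)}{v}\ge\|g_t\|/2$. This gives
\[
\ip{v}{Hv}\ge\frac{\|g_t\|^2}{8\gamma t}-\frac43\lambda\gamma t,\qquad\text{where }\lambda\gamma t\le\frac1T.
\]
Inserting this in \eqref{eq:contract} and combining the three cases,
\[
\frac{\|g_{t+1}\|^2}{\|g_t\|^2}\le1+\frac54q_t+\frac2T-(1-p_t)\frac{3\|g_t\|^2}{32\gamma t}.
\]
Since $1/a\ge2-a$ for $a>0$ and $\|g_t\|>1$, it follows for $t<T$ that
\[
\frac1{\|g_{t+1}\|^2}-\frac1{\|g_t\|^2}\ge\frac{3(1-p_t)}{32\gamma t}-\frac54q_t-\frac2T.
\]
The left-hand sides sum to at most one. Hence $\sum_{t<T}(1-p_t)/t\le46\gamma=0.46\ln T$, and so $\sum_{t<T}p_t/t\ge0.54\ln T$. The terms with $t\le\sqrt T$ contribute at most $1+\frac12\ln T$. For large $T$, we conclude that $\sum_tp_t\ge\sqrt T$, whence $\pi\le e^{-\sqrt T}$. Finally,
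\[
\mathbb{E}Y\ge\frac\gamma2\,(1-\pi-T\pi)\ge0.\tag*{\qedsymbol}
\]

\end{document}
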